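# Nested Approximations in Queries for Rough EL: NP with Reflexivity, Tower-Complete without

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive queries over the rough description logic $\mathcal{ELH}^\rho_\bot$ can be answered by the combined approach. These queries approximate concepts only, although rough set theory approximates relations of any arity. We study positive queries in which every subquery may be approximated.

If indiscernibility is an equivalence relation, the combined approach extends to these queries and their combined complexity is NP-complete. If it is only required to be symmetric and transitive, query answering becomes Tower-complete, even for one fixed knowledge base and queries without disjunction. With disjunction and at most $d\ge1$ nested lower approximations, it is co-$(2d{+}1)$-NExpTime-complete. For queries with disjunction, the same bounds hold over equivalence relations once the ontology may contain one disjunctive axiom.

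## 1 Introduction

Rough description logics (DLs) model vagueness through an *indiscernibility relation* $\rho$, which divides the domain into *granules* (Pawlak 1982; Schlobach, Klein, and Peelen 2007). An object is in the lower approximation $\underline C$ if its whole granule belongs to $C$. It is in the upper approximation $\overline C$ if some member of its granule does. Peñaloza and Zou (2013) added these constructors to $\mathcal{EL}$.

Peñaloza, Thost, and Turhan (2018) lifted the *combined approach* of Lutz, Toman, and Wolter (2009) to the rough DL $\mathcal{ELH}^\rho_\bot$. The knowledge base (KB) is turned into a database and the conjunctive query (CQ) into a first-order (FO) query, both in polynomial time. They conclude that roughness adds no complexity, and propose to extend the method by removing restrictions on $\rho$.

Their CQs have an unusual feature. An atom $\underline C(x)$ contains a universal quantifier, but its scope is always a concept. Approximations are equally meaningful for relations (Pawlak 1981). Suppose that $\Psi(x,y)$ asks whether drug $y$ suits patient $x$. Then $\underline\Psi(x,y)$ asks whether every drug indiscernible from $y$ suits every patient indiscernible from $x$. Closing the positive existential queries under such approximations gives what we call *rough queries*. Their *depth* is the nesting depth of lower approximations of subqueries.

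We show that the combined approach extends to all rough queries, and that it cannot be extended further by giving up reflexivity. That weakening arises from missing data: if $\rho$ is computed by an SQL equi-join on some attributes, a row with a null value is not even related to itself. Our results are as follows. All entries are completeness results for combined complexity, and $d\ge1$ is fixed.

| Ontology language | $\rho$ | Depth $\le d$ | Any depth |
|---|---|---|---|
| $\mathcal{ELH}^\rho_\bot$ | equivalence | NP | NP |
| $\mathcal{ELH}^\rho_\bot$ | symmetric, transitive | co-$(2d{+}1)$-NExpTime | Tower |
| $\mathcal{EL}$ with $\top\sqsubseteq A\sqcup B$, up to $\mathcal{ALCHI}^\rho$ | equivalence | co-$(2d{+}1)$-NExpTime | Tower |

In the last two rows, each further lower approximation costs exactly two exponentials, and hardness holds for a fixed KB. In the second row, Tower-hardness needs no disjunction, negation or equality in either the ontology or the query.

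Small changes to $\mathcal{EL}$ are known to destroy tractability. Examples are constructors that hide a disjunction (Baader, Brandt, and Lutz 2005), constraints on a role (Kurucz, Wolter, and Zakharyaschev 2010), and incomparable indiscernibility relations (Peñaloza and Turhan 2024). For ordinary CQs, however, every setting in the table is covered by the 2ExpTime procedure for $\mathcal{SHIQ}$ (Glimm et al. 2008). Positive existential queries are known to be 2ExpTime-hard over $\mathcal{ALC}$ (Ortiz and Šimkus 2014). The closest non-elementary result we know is by Fiuk (2026): the equality-free guarded fragment is Tower-complete with unboundedly many nested equivalences, but elementary with any fixed number. We use a single indiscernibility relation.

Section 2 introduces rough queries, and Section 3 extends the combined approach to them. Section 4 gives the lower bounds and Section 5 the upper bounds. Section 6 discusses the consequences for reductions to classical DLs. The appendices contain the proofs omitted from the main text.

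## 2 Preliminaries

**Syntax.** $\mathcal{ELH}^\rho_\bot$ concepts are built from concept names $A$ and role names $r$ by
$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid\overline C\mid\underline C.$$
A KB $\mathcal K=(\mathcal T,\mathcal A)$ has a finite TBox of inclusions $C\sqsubseteq D$ and $r\sqsubseteq s$, and a finite non-empty ABox of assertions $A(a)$, $r(a,b)$ and $\rho(a,b)$. The symbol $\rho$ is not a role name. We write $\sqsubseteq^*$ for the reflexive transitive closure of the role inclusions. The DL $\mathcal{ALCHI}^\rho$ adds negation, disjunction and inverse roles.

**Semantics.** Interpretations $\mathcal I$ are defined as usual, with unique names. Under the *standard semantics*, $\rho^{\mathcal I}$ is an equivalence relation. Under the *partial semantics*, it is symmetric and transitive. The granule $[c]=\{c'\mid(c,c')\in\rho^{\mathcal I}\}$ then either contains $c$ or is empty. In both cases,
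$$\overline C^{\mathcal I}=\{c\mid[c]\cap C^{\mathcal I}\ne\emptyset\},\qquad\underline C^{\mathcal I}=\{c\mid[c]\subseteq C^{\mathcal I}\}.$$

**Query Answering.** A *term* is a variable or an individual name from the ABox.

**Definition 1.** *Rough queries* are built from atoms $C(t)$, $r(t,t')$, $\rho(t,t')$ and $t=t'$, where $C$ is a concept of the DL at hand, using $\wedge$, $\vee$, $\exists$ and approximations. If $x_1,\dots,x_k$ are all the free variables of $\Psi$, then
$$\underline\Psi(\vec x)\text{ means }\forall y_1{\in}[x_1]\cdots\forall y_k{\in}[x_k].\,\Psi(\vec y),$$
and $\overline\Psi(\vec x)$ is defined likewise with $\exists$. The *width* of a query is the largest such $k$. Its *depth* is the nesting depth of lower approximations outside concept atoms. It is *conjunctive* if it uses neither $\vee$ nor $=$.

We treat $\overline\Psi$ as an abbreviation, since it can be written with $\exists$ and $\rho$-atoms. The set $\mathsf{Cert}(\Phi,\mathcal K)$ contains the tuples of individuals that satisfy $\Phi$ in every model of $\mathcal K$. *Query answering* is deciding membership in this set.

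A *granular homomorphism* $h\colon\mathcal I\to\mathcal J$ is a homomorphism with $h([c])=[h(c)]$ for all $c$. The next lemma adapts the preservation of positive formulas under surjective homomorphisms. It holds under both semantics.

**Lemma 2.** *Let $h\colon\mathcal I\to\mathcal J$ be granular, and let all concept atoms of $\Phi$ use concept names. Then $\mathcal I\models\Phi(\vec c)$ implies $\mathcal J\models\Phi(h(\vec c))$.*

*Proof.* Use induction on $\Phi$. For $\underline\Psi$, every tuple in $\prod_i[h(c_i)]$ is the image of a tuple in $\prod_i[c_i]$. The other cases hold for every homomorphism. ∎

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-NExpTime is nondeterministic time $\exp_k(n^{O(1)})$. Tower allows a tower of exponentials of elementary height. Hardness for Tower refers to elementary reductions (Schmitz 2016).

## 3 The Combined Approach for Rough Queries

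This section uses the standard semantics. By introducing fresh concept names, we may assume that all concept inclusions have the forms
$$A\sqcap B\sqsubseteq C,\quad\exists r.A\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad A\sqsubseteq\overline B,\quad A\sqsubseteq\underline B,\quad\underline A\sqsubseteq B,$$
where $A,B,C$ are concept names or $\top$, and $C$ may also be $\bot$. We unfold complex concept atoms into rough queries. For example, $\underline C(t)$ becomes $\exists x.(x=t\wedge\underline{C(x)})$.

### 3.1 Absorbing the TBox

We use essentially the auxiliary elements of Peñaloza, Thost, and Turhan, but compute their labels by saturation. The labels in Figure 2 of their report need this correction. For $\{A\sqsubseteq\overline C,\ A\sqsubseteq\underline B,\ B\sqcap C\sqsubseteq D\}$ and $A(a)$, that figure puts $x_{C,a}$ into $B$ and $C$ but not into $D$.

The structure $\mathcal M$ consists of labeled elements, grouped into *blocks* and connected by role edges. Its initial elements are called *seeds*:

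- Each individual is a seed, labeled with $\top$ and its asserted concept names. The asserted role edges are included. Individuals are grouped by the equivalence closure of the $\rho$-assertions.
- For each right-hand side $\exists r.B$, there is a seed $x_{r,B}$ with label $\{\top,B\}$, in a block of its own.

Every block $g$ also receives a non-seed $\ell_g=x_{\top,g}$ with label $\{\top\}$. We then apply the following rules exhaustively. Here $e$ is an element of block $g$, and $L(e)$ is its label.

| Axiom | Condition | Action |
|---|---|---|
| $A\sqcap B\sqsubseteq C$ | $A,B\in L(e)$ | add $C$ to $L(e)$ |
| $\exists r.A\sqsubseteq B$ | $s$-edge from $e$ to $e'$, $s\sqsubseteq^*r$, $A\in L(e')$ | add $B$ to $L(e)$ |
| $A\sqsubseteq\exists r.B$ | $A\in L(e)$ | add an $r$-edge from $e$ to $x_{r,B}$ |
| $A\sqsubseteq\overline B$ | $A\in L(e)$ | if absent, add a non-seed $x_{B,g}$ with label $\{\top,B\}$ to $g$ |
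| $A\sqsubseteq\underline B$ | $A\in L(e)$ | add $B$ to all labels in $g$ |
| $\underline A\sqsubseteq B$ | $A\in L(\ell_g)$ | add $B$ to all labels in $g$ |

This takes polynomial time. Write $e\to e'$ if $e$ has a role edge to $e'=x_{r,B}$, or if $e$ is a seed and $e'$ is a non-seed of the same block.

The *unraveling* $\mathcal U$ makes infinitely many copies of each successor. Its elements are the words $w=a(e_1,i_1)\cdots(e_k,i_k)$, where $a$ is an individual, $a\to e_1\to\dots\to e_k$, and $i_j\in\mathbb N$. The *tail* of $w$ is its last element of $\mathcal M$. The *anchor* of $w$ is $w$ itself if its tail is a seed, and its parent otherwise. The symbols are interpreted as follows.

- A word satisfies the concept names in the label of its tail.
- The role $r$ contains $(a,b)$ if $s(a,b)\in\mathcal A$ and $s\sqsubseteq^*r$. It also links each word to its children with a tail $x_{s,B}$, $s\sqsubseteq^*r$.
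- Two words are $\rho$-related if their anchors are equal or are individuals of the same block.

We write $\preceq$ for the prefix order, and $\mathsf{Gen}$ for the set of *generic* words, those with a tail $\ell_g$.

**Lemma 3.** *$\mathcal K$ is consistent iff no element that is $\to$-reachable from an individual, in zero or more steps, has $\bot$ in its label. In that case $\mathcal U\models\mathcal K$.*

### 3.2 Rewriting the Query

The idea is to test each universal quantifier on a single generic word. That word must not depend on earlier choices.

**Example 4.** Let $\mathcal K=(\{\top\sqsubseteq\exists r.\top\},\{A(a)\})$ and $\Psi(x,y)=\exists z.(r(x,z)\wedge\rho(z,y))$. The query $\exists y.\underline\Psi(x,y)$ asks whether all members of $[x]$ have $r$-successors in one common granule. Clearly $a$ is not a certain answer. Yet a test on one generic word $w\in[a]$ succeeds if $y$ was chosen as an $r$-child of $w$.

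We therefore write $\Phi$ as an FO formula in which each variable is bound once. We obtain $\Phi^\flat$ by recursively replacing each subformula $\forall y{\in}[x].\Psi$ with
$$\exists y.\Big(\rho(x,y)\wedge\mathsf{Gen}(y)\wedge\bigwedge_z y\not\preceq z\wedge\Psi^\flat\Big),$$
where $z$ ranges over the free variables of that subformula, including $x$. Generic words play the role of the fresh constants that Chen, Madelaine, and Martin (2015) use for positive Horn sentences.

**Lemma 5.** *If $\mathcal K$ is consistent, then $\vec a\in\mathsf{Cert}(\Phi,\mathcal K)$ iff $\mathcal U\models\Phi^\flat(\vec a)$.*

The formula $\Phi^\flat$ is existential. In the manner of Gottlob and Schwentick (2012), the final rewriting guesses how its witnesses are arranged in $\mathcal U$ and checks this arrangement in $\mathcal M$.

**Theorem 6.** *Assume the standard semantics. In polynomial time, one can compute a finite database $\mathcal D_{\mathcal K}$ from any consistent $\mathcal{ELH}^\rho_\bot$ KB $\mathcal K$ alone, and an existential FO query $\Phi^\dagger$ from any rough query $\Phi$ alone, such that for all tuples $\vec a$ of individuals,*
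$$\vec a\in\mathsf{Cert}(\Phi,\mathcal K)\quad\text{iff}\quad\mathcal D_{\mathcal K}\models\Phi^\dagger(\vec a).$$
*Answering rough queries in $\mathcal{ELH}^\rho_\bot$ is NP-complete.*

The proofs are in Appendix A. They rely on reflexivity, which ensures that every granule has a member for $\ell_g$ to stand for.

## 4 Dropping Reflexivity

We first prove the lower bound for a KB with an explicit disjunction:
$$\mathcal K_0=\big(\{\top\sqsubseteq\exists r.\top\sqcap\exists s.\top,\ \ \top\sqsubseteq A\sqcup B\},\ \{A(a)\}\big).$$
We then transfer it to the $\mathcal{ELH}^\rho_\bot$ KB $\mathcal K_1$, whose TBox is
$$\top\sqsubseteq\exists r.\overline\top\sqcap\exists s.\overline\top\sqcap\exists p.\top,\qquad\exists p.\overline\top\sqsubseteq\underline A,\qquad\exists p.\underline\bot\sqsubseteq\underline B,\qquad E\sqsubseteq\underline\bot.$$
The ABox of $\mathcal K_1$ contains $\rho(a,a)$, $p(a,a)$, $\rho(1,1)$ and $E(0)$, where $0$ and $1$ are individuals. For each $(i,j,k)\in\{(0,0,0),(1,1,0),(1,0,1)\}$, it also contains a *gate* individual $c$ with $\mathsf{out}(c,i)$, $\mathsf{in}_1(c,j)$ and $\mathsf{in}_2(c,k)$.

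**Theorem 7.** *For each fixed $d\ge1$, answering the following queries is co-$(2d{+}1)$-NExpTime-hard:*

1. *rough queries of depth $\le d$ and width $\le2$ over $\mathcal K_0$, under the standard semantics;*
2. *rough queries of depth $\le d$ and width $\le2$ over $\mathcal K_1$, under the partial semantics;*
3. *conjunctive rough queries of depth $\le d+1$ and width $\le3$ over $\mathcal K_1$, under the partial semantics.*

*Without the depth bound, each problem is Tower-hard. All of this also holds if only finite models are admitted.*

We reduce from torus tiling. An instance has a finite set $T$ of tiles, non-empty relations $H,V\subseteq T^2$, a word $w\in T^*$, and a number $n\ge\max(1,|w|)$ in unary. A *tiling of side $N$* is a map $\mathbb Z_N^2\to T$ that respects $H$ horizontally and $V$ vertically, and whose first row begins with $w$. The existence of a tiling of side $\exp_k(n)$ is $k$-NExpTime-hard for fixed $k\ge1$. It is Tower-hard if $k$ is part of the input. Both facts follow from Theorem 6.1.2 of Börger, Grädel, and Gurevich (1997).

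Fix an instance, and put $m=2d$ and $N_k=\exp_{k+1}(n)$. We encode tilings of side $N_m=\exp_{2d+1}(n)$.

### 4.1 Granules as Numbers

For now we work with structures that have an equivalence relation $\rho$, unary predicates and unary functions. We use the nested counters of Stockmeyer (1974), with cyclic successors and carry bits as in Fiuk (2026). Every quantifier block below ranges over granules and binds all free variables in its scope. It is therefore an approximation of width at most two.

Call a structure *$0$-correct* if the predicates $X_0,\dots,X_{n-1}$ are constant on each granule. Read as bits, they define a value $\mathrm{val}_0(x)<N_0$.

In a $k$-correct structure, the *address* of $x$ is $\mathrm{val}_k(fx)$, where $f$ is a function symbol. The structure is *$(k{+}1)$-correct* if every granule also satisfies the following.

- (a) Each $j<N_k$ is the address of some member.
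- (b) All members with address $j$ give the predicate $Y_k$ the same truth value $\beta_j$.
- (c) A member with address $j$ satisfies the predicate $Z_k$ iff $\beta_i=1$ for all $i<j$.

The members of the granule then have the value $\mathrm{val}_{k+1}=\sum_j\beta_j2^j<N_{k+1}$.

Let $\mathsf{Eq}_0(x,y)$, $\mathsf{Succ}_0(x,y)$ and $\mathsf{Zero}_0(x)$ be quantifier-free formulas of polynomial size that express equality, successor modulo $N_0$, and zero for $\mathrm{val}_0$. With $\oplus$ for exclusive or, define
$$\begin{aligned}
\mathsf{Eq}_{k+1}(x,y)&=\forall u{\in}[x],v{\in}[y].\ \mathsf{Eq}_k(fu,fv)\to\big(Y_k(v)\leftrightarrow Y_k(u)\big),\\
\mathsf{Succ}_{k+1}(x,y)&=\forall u{\in}[x],v{\in}[y].\ \mathsf{Eq}_k(fu,fv)\to\big(Y_k(v)\leftrightarrow(Y_k(u)\oplus Z_k(u))\big),\\
\mathsf{Zero}_{k+1}(x)&=\forall u{\in}[x].\ \neg Y_k(u).
\end{aligned}$$
Correctness is enforced by the following constraints, for $i<n$ and $k<m$.

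- (C0) $X_i(x)\to\forall u{\in}[x].\,X_i(u)$
- (C1) $\exists u{\in}[fx],v{\in}[x].\ \mathsf{Succ}_k(u,fv)$
- (C2) $\mathsf{Eq}_{k+1}(x,x)$
- (C3) $\mathsf{Zero}_k(fx)\to Z_k(x)$
- (C4) $\forall u{\in}[x],v{\in}[x].\ \mathsf{Succ}_k(fu,fv)\wedge\neg\mathsf{Zero}_k(fv)\to\big(Z_k(v)\leftrightarrow(Z_k(u)\wedge Y_k(u))\big)$

**Lemma 8.** *In a $k$-correct structure with $k\le m$, the formulas $\mathsf{Eq}_k$, $\mathsf{Succ}_k$ and $\mathsf{Zero}_k$ express equality, successor modulo $N_k$, and zero for $\mathrm{val}_k$. If $k<m$, the structure is $(k{+}1)$-correct iff all $x$ satisfy (C1)–(C4) for this $k$.*

An element $x$ represents the torus position $(\mathrm{val}_m(x),\mathrm{val}_m(fx))$. We add functions $g_1,g_2,o$, predicates $P_t$ for $t\in T$, and three more constraints.

- (C5) $\mathsf{Succ}_m(x,g_1x)\wedge\mathsf{Eq}_m(fx,fg_1x)\wedge\mathsf{Eq}_m(x,g_2x)\wedge\mathsf{Succ}_m(fx,fg_2x)$
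- (C6) $\mathsf{Eq}_m(x,y)\wedge\mathsf{Eq}_m(fx,fy)\to\bigwedge_t\big(P_t(x)\leftrightarrow P_t(y)\big)$
- (C7) Exactly one $P_t$ holds at $x$. The tiles at $x,g_1x$ form a pair in $H$, and those at $x,g_2x$ form a pair in $V$. Moreover, $P_{w_i}(g_1^i\,o\,x)$ holds for all $i<|w|$.

**Lemma 9.** *A tiling of side $N_m$ exists iff some structure satisfies (C0)–(C7) for all $x,y$. The structure can be chosen finite.*

### 4.2 Moving the Construction into the Query

Call a model of $\mathcal K_0$ *functional* if $r$ and $s$ are total functions and $B$ is the complement of $A$. Enumerate the functions and predicates above as $\sigma_1,\dots,\sigma_\lambda$. A functional model interprets them by
$$\sigma_j(x)=r(s^j(x))\ \text{ for functions},\qquad\sigma_j(x)\Leftrightarrow A(r(s^j(x)))\ \text{ for predicates}.$$
A last constraint makes $A$ a substructure that consists of whole granules.

- (C8) $\big(\forall u{\in}[x].A(u)\big)\wedge A(fx)\wedge A(g_1x)\wedge A(g_2x)\wedge A(ox)$

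Let $\chi(x,y)$ be the conjunction of (C0)–(C8), and put
$$\Phi=\exists x,y.\big(A(x)\wedge A(y)\wedge\neg\chi(x,y)\big).$$
To turn $\Phi$ into a rough query, push negations to the atoms. Expand each $\sigma_j$ into a path of role atoms, and replace $\neg A$ with $B$. Write a block $\forall u{\in}[\tau],v{\in}[\tau'].\varphi$ as $\exists u{\in}[\tau],v{\in}[\tau'].\underline\varphi(u,v)$, and treat unary blocks likewise. These steps preserve truth in functional models. The result has size polynomial in the instance and $d$. It is generated by the following grammar, where $\alpha\in\{r,s,\rho\}$:
$$\Psi::=A(x)\mid B(x)\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\mid\exists z.\Psi\mid\exists z.(\alpha(x,z)\wedge\Psi)\mid\underline\Psi.\tag{$*$}$$

**Lemma 10.** *$\Phi$ has depth at most $d$. It holds in all models of $\mathcal K_0$ iff there is no tiling of side $N_m$.*

### 4.3 Removing Disjunction

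Under the partial semantics, every granule is empty or non-empty. This case distinction lets $\mathcal K_1$ imitate $\top\sqsubseteq A\sqcup B$.

Empty granules also remove disjunction from the query. A lower approximation holds as soon as *one* of its arguments has an empty granule. An extra argument $b$ can therefore switch a subquery off, by taking the value $0$, or on, by taking the value $1$. Gates stored in the data distribute the switches, a device that goes back to Gottlob and Papadimitriou (2003).

For $\Psi(\vec x)$ generated by $(*)$, define the conjunctive rough query $\Psi^*(\vec x,b)$ as follows. We display only the switch argument.
$$\begin{aligned}
A(x)^*(b)&=\underline{A(x)\wedge\top(b)},\qquad B(x)^*(b)=\underline{B(x)\wedge\top(b)},\\
(\Psi_1\wedge\Psi_2)^*(b)&=\Psi_1^*(b)\wedge\Psi_2^*(b),\\
(\Psi_1\vee\Psi_2)^*(b)&=\exists z,b_1,b_2.\ \mathsf{out}(z,b)\wedge\mathsf{in}_1(z,b_1)\wedge\mathsf{in}_2(z,b_2)\wedge\Psi_1^*(b_1)\wedge\Psi_2^*(b_2),\\
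(\exists z.\Psi)^*(b)&=\exists z.\ \rho(z,z)\wedge\Psi^*(b),\\
(\exists z.(\alpha(x,z)\wedge\Psi))^*(b)&=\exists z.\ \alpha(x,z)\wedge\Psi^*(b),\\
(\underline\Psi)^*(b)&=\underline{\exists b'.\ \rho(b,b')\wedge\Psi^*(b')}.
\end{aligned}$$
The translation has linear size. It increases depth and width by at most one.

**Lemma 11.** *Under the partial semantics, the following are equivalent: (i) there is no tiling of side $N_m$; (ii) $\Phi$ holds in all models of $\mathcal K_1$; (iii) $1\in\mathsf{Cert}(\Phi^*,\mathcal K_1)$.*

Appendix B proves Lemmas 8–11, using only finite countermodels. Lemmas 10 and 11 give Theorem 7.

## 5 Matching Upper Bounds

**Theorem 12.** *Under either semantics, answering rough queries over $\mathcal{ALCHI}^\rho$ KBs is in Tower. For depth at most a fixed $d\ge1$, it is in co-$(2d{+}1)$-NExpTime.*

The proof in Appendix C has two steps. First, a countermodel can be chosen tree-like, with granules of $2d$-fold exponential size. Second, the failure of the query can be certified by the parts of bounded height that occur in this model. There are at most $(2d{+}1)$-fold exponentially many such parts.

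Theorems 6, 7 and 12 establish the table in the introduction. They also show that conjunctive rough queries over $\mathcal K_1$ are Tower-complete under the partial semantics.

## 6 Limits of Reductions to Classical DLs

Rough DLs are usually embedded into classical ones by reading $\overline C$ as $\exists\rho.C$ and $\underline C$ as $\forall\rho.C$. Here $\rho$ is a symmetric and transitive role, which $\top\sqsubseteq\exists\rho.\top$ makes reflexive. Under both semantics, this reduces ordinary CQ answering to that in $\mathcal{SHIQ}$. No comparable translation exists for rough queries.

**Corollary 13.** *Consider conjunctive rough queries over $\mathcal K_1$ under the partial semantics, or rough queries over $\mathcal K_0$ under the standard semantics. In neither case is there an elementary-time reduction to CQ answering in $\mathcal{SHIQ}$. Nor is there a finite database together with an elementary-time FO rewriting that yields the certain answers.*

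*Proof.* CQ answering in $\mathcal{SHIQ}$ is in 2ExpTime (Glimm et al. 2008), and FO evaluation is in PSpace. Tower-hard problems are not elementary. ∎

The corollary needs no complexity-theoretic assumption. The width two in Theorem 7(1) is also necessary for queries of the kind we use, which are Boolean and contain no individual names. At width one, such queries and $\mathcal K_0$ lie in the unary negation fragment with equivalence relations. Satisfiability for that fragment is in 2ExpTime (see Danielski and Kieroński 2018).

## 7 Conclusions

The combined approach for $\mathcal{ELH}^\rho_\bot$ tolerates arbitrary nesting of approximations in positive queries. Once reflexivity is dropped or one disjunctive axiom is added, the same queries become non-elementary. The lower bounds concern the size of the query, not that of the data.

For conjunctive rough queries of fixed depth under the partial semantics, our bounds differ by one nesting level. We have not determined the complexity of conjunctive rough queries over disjunctive ontologies under the standard semantics. We have also not treated the loss of symmetry or transitivity.

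## A Proofs for Section 3

Let $\mathcal I$ be a model of $\mathcal K$. A block with individuals *fits* the granule of $\mathcal I$ that contains them. The block of $x_{r,B}$ *fits* every granule that meets $B^{\mathcal I}$. An element $e$ of a block $g$ *fits* $c\in\Delta^{\mathcal I}$ if $g$ fits $[c]$ and

- $c=e^{\mathcal I}$, in case $e$ is an individual;
- $c\in B^{\mathcal I}$, in case $e$ is $x_{r,B}$ or $x_{B,g}$.

In particular, $\ell_g$ fits every member of every granule that $g$ fits.

**Lemma 14.** *At every stage of the saturation:*

1. *If $e$ fits $c$, then $c$ satisfies all of $L(e)$. For each $r$-edge from $e$ to $e'$, the element $e'$ fits some $r$-successor of $c$.*
2. *If $g$ fits a granule $G$, then every element of $g$ fits some member of $G$.*

*Proof.* Both claims hold initially. The first two rules preserve (1) because $\mathcal I\models\mathcal T$. So does the third, since $x_{r,B}$ fits every instance of $B$.

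For the other rules, let $g$ fit $G$. If $A\in L(e)$ for some $e\in g$, then $G$ meets $A^{\mathcal I}$ by (2) and (1). For $A\sqsubseteq\overline B$, it follows that $G$ meets $B^{\mathcal I}$, so the new element fits a member of $G$. For $A\sqsubseteq\underline B$, it follows that $G\subseteq B^{\mathcal I}$. Finally, if $A\in L(\ell_g)$, then $G\subseteq A^{\mathcal I}$ by (1), so $\underline A\sqsubseteq B$ gives $G\subseteq B^{\mathcal I}$. ∎

A *fitting map* is a map $h\colon X\to\Delta^{\mathcal I}$, where $X$ is a prefix-closed set of words containing all individuals, such that:

- the tail of each $w\in X$ fits $h(w)$;
- if $w'\in X$ is a child of $w$, then $(h(w),h(w'))$ is in $r^{\mathcal I}$ when $w'$ has a tail $x_{r,B}$, and in $\rho^{\mathcal I}$ otherwise.

The map $a\mapsto a^{\mathcal I}$ on the individuals is fitting. Lemma 14 and the definitions give three properties.

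- (F1) A fitting map extends to any child of a word in its domain, and hence to any given word.
- (F2) A fitting map preserves concept names, roles and $\rho$.
- (F3) If $w'\notin X$ is a generic child of $w\in X$, then $h$ can be extended by sending $w'$ to *any* member of $[h(w)]$.

*Proof of Lemma 3.* Suppose $\mathcal K$ has a model. By (F1), every reachable element of $\mathcal M$ fits something. By Lemma 14, its label does not contain $\bot$.

Conversely, suppose that no reachable label contains $\bot$. By construction, $\mathcal U$ satisfies the ABox and the role inclusions. The tails of the role successors of a word are exactly those given by the edges of $\mathcal M$. The tails in its granule form exactly the block of its own tail. Each of the first five kinds of inclusion thus holds because its rule was applied exhaustively. For $\underline A\sqsubseteq B$, a granule inside $A^{\mathcal U}$ contains a generic word. Hence $A\in L(\ell_g)$, and the last rule applies. ∎

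*Proof of Lemma 5.* ($\Rightarrow$) Lemma 3 gives $\mathcal U\models\Phi(\vec a)$. Each granule has infinitely many generic words, and finitely many words have only finitely many prefixes. By induction, every subformula $\Psi$ therefore implies $\Psi^\flat$ in $\mathcal U$.

($\Leftarrow$) Let $\mathcal I\models\mathcal K$. We show the following by induction on $\Psi$. If $\mathcal U\models\Psi^\flat[\pi]$, and a fitting map $h$ is defined on the values under $\pi$ of the free variables, then $\mathcal I\models\Psi[h\circ\pi]$.

Atoms are covered by (F2), the connectives are immediate, and $\exists$ is covered by (F1). Consider $\forall y{\in}[x].\Psi$. Restrict $h$ to the set $X$ of all individuals and all prefixes of values of free variables. The witness $w'$ for $y$ is generic, and the conjuncts $y\not\preceq z$ ensure that $w'\notin X$. Its parent $w$ is an individual or the anchor of $\pi(x)$, so $w\in X$. Also $[h(w)]=[h(\pi(x))]$ by (F2). For each $c$ in this granule, (F3) extends $h$ by $w'\mapsto c$. The induction hypothesis then shows that $\Psi$ holds with $y\mapsto c$. ∎

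*Proof of Theorem 6.* The database $\mathcal D_{\mathcal K}$ has the elements of $\mathcal M$. It stores:

- the labels, and the sets of individuals, seeds and elements $\ell_g$;
- the sets $\mathsf{In}_r=\{x_{s,B}\mid s\sqsubseteq^*r\}$;
- the restrictions of $r^{\mathcal U}$ and $\rho^{\mathcal U}$ to the individuals;
- the relation $\to$, and the relation $\to^{\ge2}$ given by walks of length at least two.

Write $\Phi^\flat$ as $\exists\vec y.\theta$ with $\theta$ quantifier-free. Only $\preceq$ occurs negated in $\theta$. The *indices* are the terms of $\theta$, together with two new variables for each term.

A *pattern* assigns to every index $v$ a value $e_v$ in $\mathcal D_{\mathcal K}$, and specifies two relations $\preceq$ and $\lhd$ on the indices. Write $u\approx v$ if $u\preceq v\preceq u$, and $u\prec v$ if $u\preceq v$ but not $v\preceq u$. We require the following.

- (P1) $\preceq$ is a preorder in which any two predecessors of an index are comparable. Indices related by $\approx$ have equal values and are interchangeable in $\lhd$.
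- (P2) If $u\lhd v$, then $u\prec v$, no index lies strictly between them, and $e_u\to e_v$. If $u\prec v$ but not $u\lhd v$, then $e_u\to^{\ge2}e_v$.
- (P3) For every $v$ there is $u\preceq v$ whose value is an individual. Indices with the same individual as their value are related by $\approx$.

Consider an assignment of words to the indices whose range contains the root of each of its words. Its tails, prefix order and parent relation form a pattern.

Conversely, every pattern arises in this way. The $\approx$-classes form a forest by (P1). Individuals have no $\to$-predecessors, so by (P2) and (P3) the roots are exactly the classes with individuals as values. These individuals are distinct. Assign each root its individual. Along each forest edge, append a $\to$-walk as provided by (P2), using different copy numbers in the first letter for different children. This produces the prescribed tails, prefix order and parent relation.

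We evaluate the atoms of $\theta$ on a pattern as follows.

- Unary atoms are read from the values, $\preceq$ is given, and equality is $\approx$.
- $r(t,t')$ holds if $e_t,e_{t'}$ are $r$-related individuals, or if $t\lhd t'$ and $e_{t'}\in\mathsf{In}_r$.
- Call $u$ an anchor of $t$ if $e_t$ is a seed and $u\approx t$, or if $e_t$ is a non-seed and $u\lhd t$. Then $\rho(t,t')$ holds if $t,t'$ have anchors that are $\approx$-related or whose values are $\rho$-related individuals.

For an assignment of words that realizes the pattern, the first two tests are exact. The third is sound, and it is exact if the range of the assignment contains the anchors of the terms. The new variables suffice to hold these anchors and the roots. Since $\rho$ occurs only positively, $\mathcal U\models\Phi^\flat(\vec a)$ iff some pattern satisfies $\theta$, gives the answer variables the values $\vec a$, and gives each individual name itself as its value.

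The query $\Phi^\dagger$ existentially quantifies the remaining values. It represents each bit of $\preceq$ and $\lhd$ by an equality between two further existential variables. This works because $\mathcal D_{\mathcal K}$ has at least two elements. All the conditions above are quantifier-free formulas of size polynomial in $\Phi$, and none depends on $\mathcal K$. Correctness follows from Lemma 5.

For membership in NP, test consistency by Lemma 3 and guess the variables of $\Phi^\dagger$. NP-hardness is inherited from CQ evaluation over databases. ∎

## B Proofs for Section 4

*Proof of Lemma 8.* The first claim holds for $k=0$ by definition. Assume it for $k<m$.

Constraint (C1) says that the addresses in a granule are closed under successor modulo $N_k$. Granules are non-empty, so this is equivalent to (a). Constraint (C2) states (b). Constraint (C3) sets $Z_k$ at address $0$. Constraint (C4) makes $Z_k$ at an address $j>0$ equal to $Z_k\wedge Y_k$ at address $j-1$. Given (a) and (b), induction on $j$ shows that these two constraints are equivalent to (c).

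In a $(k{+}1)$-correct structure, $Z_k$ is thus the carry bit for adding one. The three formulas of level $k+1$ are then the bitwise definitions of equality, cyclic successor and zero. ∎

*Proof of Lemma 9.* A structure that satisfies the constraints is $m$-correct by (C0) and Lemma 8. By (C5), the functions $g_1$ and $g_2$ move one step horizontally and vertically, so every position is represented. By (C6) and (C7), each position has a unique tile, $H$ and $V$ are respected, and $w$ occurs in some row. A translation of the torus moves $w$ to the origin.

Conversely, take a tiling. Use the domain $\mathbb Z_{N_m}^2$, where two pairs are indiscernible iff their first components agree. Put
$$f(i,j)=(j,i),\quad g_1(i,j)=(i+1,j),\quad g_2(i,j)=(i,j+1),\quad o(i,j)=(0,0).$$
At $(i,j)$, let $X_l$ be bit $l$ of $i$, and let $Y_k$ be bit $(j\bmod N_k)$ of $i$. Let $Z_k$ hold iff all bits of $i$ below position $j\bmod N_k$ are $1$. Let the $P_t$ follow the tiling. By induction on $k\le m$, this structure is $k$-correct with $\mathrm{val}_k(i,j)=i\bmod N_k$. Lemma 8 gives (C0)–(C4). The element $(i,j)$ represents position $(i,j)$, so (C5)–(C7) hold as well. ∎

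*Proof of Lemma 10.* In negation normal form, $\mathsf{Eq}_k$ and $\mathsf{Succ}_k$ have $k$ nested blocks. These alternate, starting with a universal one. The two formulas thus have depth $\lceil k/2\rceil$, and their negations have depth $\lfloor k/2\rfloor$. Since $k\le2d-1$ in (C1), its negation has depth at most $1+\lfloor k/2\rfloor\le d$. In the other negated constraints, these formulas occur with index at most $2d$ and outside every further universal block. All remaining parts have depth at most one. So $\Phi$ has depth at most $d$.

Suppose that $\Phi$ fails in a model of $\mathcal K_0$. Keep one $r$-edge and one $s$-edge from each element, and remove the members of $A$ from $B$. The identity is a granular homomorphism from this functional model to the original one. By Lemma 2, $\Phi$ still fails. Hence $\chi$ holds for all pairs from the non-empty set $A$. By (C8), $A$ is a union of granules and is closed under the four functions. The induced substructure therefore satisfies (C0)–(C7), and Lemma 9 gives a tiling.

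Conversely, let $S$ be the finite structure that Lemma 9 provides for a tiling. Define $\mathcal J$ on $S\uplus(S\times\{1,\dots,\lambda\})$. Let $A=S$, let $B$ be its complement, and let $a$ be any member of $S$. The new elements form singleton granules. For $x\in S$, put
$$r(x)=x,\qquad s(x)=(x,1),\qquad s(x,j)=(x,\min(j+1,\lambda)).$$
If $\sigma_j$ is a function, put $r(x,j)=\sigma_j(x)$. If it is a predicate, put $r(x,j)=x$ when $\sigma_j(x)$ holds, and $r(x,j)=(x,j)$ otherwise. Then $\mathcal J$ is a finite functional model of $\mathcal K_0$ that induces $S$ on $A$. Thus $\Phi$ fails in $\mathcal J$. ∎

*Proof of Lemma 11.* Let $\mathcal I\models\mathcal K_1$. Define $\mathcal I^+$ over the signature of $\mathcal K_0$ by restricting $\mathcal I$ to the elements with non-empty granules, and reinterpreting $A$ and $B$ as the restrictions of $\underline A^{\mathcal I}$ and $\underline B^{\mathcal I}$.

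In $\mathcal I^+$, $\rho$ is an equivalence and every element has $r$- and $s$-successors. Every element has a $p$-successor in $\mathcal I$, which satisfies $\overline\top$ or $\underline\bot$. Hence $A$ and $B$ cover $\mathcal I^+$. The ABox ensures that $a\in A^{\mathcal I^+}$. Thus $\mathcal I^+\models\mathcal K_0$.

Assume (i). Then $\mathcal I^+\models\Phi$ by Lemma 10. The inclusion of $\mathcal I^+$ into $\mathcal I$ is granular, which gives (ii). For (iii), we prove by induction along $(*)$ that, for all $\vec c$ in $\mathcal I^+$,
$$\mathcal I\models\Psi^*(\vec c,0),\qquad\text{and}\qquad\mathcal I^+\models\Psi(\vec c)\ \text{ implies }\ \mathcal I\models\Psi^*(\vec c,1).$$

- **Atoms.** The first claim holds because $[0]=\emptyset$. The second holds by the reinterpretation of $A$ and $B$.
- **Conjunction.** Both claims are immediate.
- **Disjunction.** For the first claim, use the gate $(0,0,0)$. For the second, use the gate that sends $1$ to a true disjunct and $0$ to the other.
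- **Existential quantifiers.** For the first claim, choose $a$ or an $\alpha$-successor in $\mathcal I^+$, respectively. For the second, use the given witness.
- **Lower approximation.** The first claim is vacuous. For the second, choose $b'=1$ for every member of $[1]$.

Now suppose that a tiling exists, and take $\mathcal J$ from the proof of Lemma 10. Add the individual $1$ as a singleton granule. Add $0$ and the three gates with empty granules. Put the five new elements into $B$, and give them $r$- and $s$-edges to $a$. Add $p$-edges from all of $A$ to $a$ and from all of $B$ to $0$. Interpret $E$ and the gate roles exactly as asserted. No granule meets both $A$ and $B$, so the result is a finite model $\mathcal I$ of $\mathcal K_1$.

The outer variables of $\Phi$ range over $A$, and from there its evaluation never leaves $\mathcal J$. Hence $\Phi$ fails in both $\mathcal I$ and $\mathcal I^+$, which refutes (ii).

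In this model, $\mathcal I\models\Psi^*(\vec c,1)$ also implies $\mathcal I^+\models\Psi(\vec c)$ for $\vec c$ in $\mathcal I^+$. This follows by induction from three facts. First, $[1]=\{1\}$, which handles atoms and lower approximations. Second, each gate with output $1$ has an input $1$, which handles disjunction. Third, all $r$-, $s$- and $\rho$-successors lie in $\mathcal I^+$, which handles both kinds of existential quantifier. So (iii) fails too. ∎

## C Proofs for Section 5

**Normalization.** We first reduce the partial semantics to the standard one. Take a fresh concept name $F$ for the elements with empty granules, and make the following replacements:

- $\overline C$ becomes $\neg F\sqcap\overline C$, and $\underline C$ becomes $F\sqcup\underline C$;
- $\rho(t,t')$ becomes $\rho(t,t')\wedge(\neg F)(t)$, in both the query and the ABox;
- $\underline\Psi(\vec x)$ becomes $\underline\Psi(\vec x)\vee\bigvee_iF(x_i)$.

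Then add the axiom $\overline F\sqsubseteq F$. Countermodels translate in one direction by adding $\rho$-loops on $F$, and in the other by deleting $\rho$ on $F$. The depth is unchanged.

Using equalities, we incorporate the candidate answer into the query, so $\Phi$ is Boolean. We also introduce names for all subconcepts. All concept atoms and assertions then use names. The TBox consists of role inclusions, Boolean inclusions between names, and axioms
$$A\sqsubseteq\exists S.B,\qquad\exists S.A\sqsubseteq B,\qquad A\sqsubseteq\overline B,\qquad\overline A\sqsubseteq B,$$
where $S$ is a possibly inverse role.

For each individual $a$, reserve a fresh concept name $O_a$, to be interpreted as $\{a\}$. Obtain $\Phi^\circ$ from the FO form of $\Phi$ by replacing each constant $a$ with a variable $z_a$, quantified by an outermost $\exists z_a.(O_a(z_a)\wedge\cdots)$. The proof of Lemma 2 applies to $\Phi^\circ$ as well.

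Let $n\ge2$ be the input size and $d\ge1$ a bound on the depth. Let $q\ge1$ bound the number of variables of $\Phi^\circ$, each of which is bound once. All polynomials below are independent of $d$.

**Small granules.** We call an interpretation *tree-like* if its domain is divided into the nodes of a tree as follows. The root, called the *top*, is the union of the granules of the individuals. Every other node is a single granule. It has a designated *entry*, which is attached to a *parent element* in the parent node. Role edges occur only between individuals, and between entries and their parent elements.

**Lemma 15.** *If $\Phi$ fails in a model of $\mathcal K$, then it fails in a tree-like model in which each element is the parent of at most $n$ entries and each granule has size at most $D=\exp_{2d}(n^{O(1)})$.*

*Proof.* We first unravel a countermodel $\mathcal I$. Start with the granules of the individuals, keeping only the role edges between individuals. For every copy of an element $c$ and every axiom $A\sqsubseteq\exists S.B$ with $c\in A^{\mathcal I}$, choose a witness $c'$. Attach a fresh copy of $[c']$ whose entry is the copy of $c'$, and copy all role edges between $c$ and $c'$. Concept names are copied throughout. The limit $\mathcal J$ is a tree-like model of $\mathcal K$. Its projection to $\mathcal I$ is granular, so $\mathcal J\not\models\Phi$.

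Call an element *spare* if it is neither an individual nor an entry. Its *piece* consists of the element itself and all granules descending from it. The only atoms that link a piece to the outside are $\rho$-atoms at its spare root.

Two spare elements are *alike* if Duplicator wins the following Ehrenfeucht–Fraïssé game on their pieces. The roots are matched initially. There are $2d-1$ rounds, and in each round Spoiler chooses a $q$-tuple on either side. The final tuples have $2^{n^{O(1)}}$ possible atomic types. A type with one more round to play is a set of types for the next position. Hence there are at most $\exp_{2d}(n^{O(1)})$ classes of alike elements.

In each granule, select $q$ spare elements from each class, or all of them if there are fewer. Delete the pieces of all other spare elements, and call the result $\mathcal J'$. Every remaining element keeps its role witnesses. Every remaining granule keeps each set of concept names that it realized. Thus $\mathcal J'$ is a model of $\mathcal K$ with the required bounds.

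It remains to show that $\mathcal J'\models\Psi(\vec e)$ implies $\mathcal J\models\Psi(\vec e)$ for all subqueries $\Psi$ and all $\vec e$ in $\mathcal J'$. We use induction. Only the case $\underline\Psi$ is non-trivial.

Suppose that $\mathcal J\not\models\Psi(\vec c)$, where each $c_i$ lies in the granule of $e_i$ in $\mathcal J$. Assume that some $c_i$ was deleted. Since $e_i$ remains, $c_i$ is an unselected spare element of that granule. All granules below $c_i$ were deleted entirely, so its piece contains no element of $\vec c$ other than $c_i$. The granule has $q$ selected elements alike to $c_i$, and their pieces are disjoint. As $\vec c$ has at most $q-1$ other components, one of these elements, $c'$, has a piece that avoids $\vec c$. Let $\vec c\,'$ be obtained by replacing all occurrences of $c_i$ with $c'$.

Duplicator wins the game with $2d-1$ rounds on $(\mathcal J,\vec c)$ and $(\mathcal J,\vec c\,')$. She answers a move in either of the two pieces by her winning move in the other, and copies all remaining moves. The query $\Psi$ has depth at most $d-1$. It therefore has a prenex form with at most $2d-1$ blocks of at most $q$ quantifiers each. Hence $\mathcal J\not\models\Psi(\vec c\,')$.

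Repeating this step gives a tuple from the same granules that lies in $\mathcal J'$ and falsifies $\Psi$ in $\mathcal J$. By the induction hypothesis, it also falsifies $\Psi$ in $\mathcal J'$. Thus $\mathcal J'\not\models\underline\Psi(\vec e)$. ∎

**Locality.** Put $R=3^q$. We use the following case of Hanf's theorem (Ebbinghaus and Flum 1995). Consider two structures of bounded degree over a finite relational signature. Suppose that each isomorphism type of $R$-neighborhood occurs infinitely often in both, or in neither. Then they satisfy the same sentences of quantifier rank at most $q$.

**Lemma 16.** *Let $\mathcal J$ and $\mathcal H$ have bounded degree, and let every $R$-neighborhood type of $\mathcal J$ occur in $\mathcal H$. Then $\mathcal J\models\Phi^\circ$ implies $\mathcal H\models\Phi^\circ$.*

*Proof.* Let $\omega\mathcal H$ be the disjoint union of countably many copies of $\mathcal H$. The inclusion $\mathcal J\to\mathcal J\uplus\omega\mathcal H$ and the projection $\omega\mathcal H\to\mathcal H$ are granular. By Hanf's theorem, $\mathcal J\uplus\omega\mathcal H$ and $\omega\mathcal H$ agree on $\Phi^\circ$. Apply Lemma 2 twice. ∎

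*Proof of Theorem 12.* The *window* of a node is the substructure formed by that node and its descendants at most $2R$ levels below, together with its entries and parent elements. Under the bounds of Lemma 15, a window has at most $(nD)^{2R+2}$ elements. Since $R\le2^{n^{O(1)}}$ and $2d\ge2$, this is still $\exp_{2d}(n^{O(1)})$. Up to isomorphism, there are thus at most $\exp_{2d+1}(n^{O(1)})$ possible windows.

To verify that $\Phi$ is not entailed, guess a set $\mathbb W$ of possible windows. Exactly one of them is rooted at a top and interprets each $O_a$ as $\{a\}$. The others are rooted at a granule with an entry and interpret each $O_a$ as empty. Check the following conditions.

- (W1) For each window in $\mathbb W$ and each child of its root, the subtree at that child is isomorphic to a non-top window in $\mathbb W$ cut off at height $2R-1$.
- (W2) The top window satisfies the ABox. Each window satisfies the TBox, except that axioms $A\sqsubseteq\exists S.B$ are required only at the elements of its root.
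- (W3) $\Phi^\circ$ fails in the disjoint union $\mathcal H$ of the windows in $\mathbb W$.

Guessing $\mathbb W$ and the isomorphisms, and checking the conditions, takes time $\exp_{2d+1}(n^{O(1)})$.

If a countermodel exists, take the windows of the model from Lemma 15. Conditions (W1) and (W2) hold, since the role witnesses were placed in child nodes. Windows consist of whole granules, so $\mathcal H$ maps granularly into that model. Lemma 2 gives (W3).

Conversely, let $\mathbb W$ pass the checks. Build a tree level by level, starting from the top window. Suppose that the tree has been built to height $j+2R$, and that all nodes up to level $j$ have windows in $\mathbb W$. By (W1), the subtree at each node of level $j+1$ can be extended by one level to a window in $\mathbb W$. These extensions are disjoint and leave the earlier windows unchanged.

In the limit $\mathcal J$, every node has its window in $\mathbb W$. By (W2), $\mathcal J\models\mathcal K$. The $R$-neighborhood of an element at level $j$ lies in the window of its ancestor node at level $\max(0,j-R)$, so its type occurs in $\mathcal H$. Lemma 16 and (W3) show that $\mathcal J\not\models\Phi^\circ$, and hence $\mathcal J\not\models\Phi$.

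This proves the bound for fixed $d$. The procedure is uniform in $d\le n$, which gives membership in Tower. ∎
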